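# How Negative Must a Dirichlet Prior Be to Remove Redundant Gaussians?

Claude

*Autonomous unpublished manuscript*

**Abstract** EM can be made to discard mixture components by placing a Dirichlet prior with parameter $\alpha<1$ on the weights. Practitioners report that $\alpha$ often has to be negative, and we determine how negative. The data are $n$ samples from a fixed mixture of Gaussians in $\mathbb R^d$ with known common covariance. We consider every local maximum of the posterior that is at least as likely as the true mixture, allowing any number of components and any means. If the truth is a single Gaussian, the likelihood condition can be dropped.

For fixed $\alpha$, let $N$ be the largest number of redundant components in such a maximum. We prove that $1+N=(\log n)^{\frac12\max(0,\,d-3+\lceil\alpha\rceil)+o(1)}$ in probability. If $1-\alpha$ varies between a positive constant and $n^{o(1)}$, then $\Pr(N=0)\to1$ exactly when $\alpha\to-\infty$, however slowly. In contrast, for one true Gaussian and $d\ge3$, a label cost must grow at least like $\log\log n$.

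**Keywords** Mixture models · Dirichlet prior · Label costs · EM · Model selection

## 1 Two Ways to Remove Redundant Models

Suppose that points $x_1,\dots,x_n\in\mathbb R^d$ are to be explained by Gaussians $\varphi_\mu=\mathcal N(\cdot\mid\mu,I)$. Any other known common covariance reduces to this case by a linear map. A mixture $G=\sum_{l=1}^K\omega_l\delta_{\mu_l}$ has density $p_G=\sum_l\omega_l\varphi_{\mu_l}$. Likelihood alone favours large $K$, so something must remove the models that only fit noise.

**Label costs.** One remedy is to charge a fixed amount $h$ for each model in use. Delong, Osokin, Isack & Boykov [4] develop this approach for multi-model fitting.

**Dirichlet priors.** The remedy they compare against is a prior $\prod_l\omega_l^{\alpha-1}$ with $\alpha<1$. Writing $\beta=1-\alpha>0$, the log-posterior is

$$\sum_{i=1}^n\log p_G(x_i)\;-\;\beta\sum_{l=1}^K\log\omega_l. \tag{$\star$}$$

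EM for $(\star)$ subtracts $\beta$ from each model's total responsibility and deletes the model if nothing is left [5].

**The question.** Delong *et al.* observe that proper priors ($\alpha>0$) leave redundant lines in their experiments, while negative $\alpha$ removes them [4, Section 4 and Appendix C]. This raises a quantitative question. How many redundant models can survive a given $\alpha$, and which $\alpha$ removes them all?

The usual theory of penalized likelihood concerns global maxima. It does not apply here, because $(\star)$ tends to $+\infty$ whenever a weight tends to zero. We must instead control all local maxima at once.

**Related work.** Figueiredo & Jain [5] derived the deletion rule from a message-length criterion, with $\beta$ equal to half the number of parameters per model. Kasarapu & Allison [10] discuss its practical weaknesses. The closest theory we know is that of Huang, Peng & Zhang [9]. They prove consistency for a truncated logarithmic penalty whose strength grows polynomially in $n$, with bounded parameters. Rousseau & Mengersen [16] show that, for fixed $K$ and $0<\alpha<d/2$, posterior *mass* concentrates where the redundant weights are small. This does not describe the modes that EM seeks.

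For penalties depending only on $K$, consistency with bounded means is due to Keribin [11]. Gassiat & van Handel [6] remove the prior bound on $K$. With unbounded means, one extra component can gain an unbounded amount of log-likelihood [8], about $\frac12\log\log n$ on the line [1, 12]. With no penalty, the global maximum on the line has $O(\log n)$ components [13]. We know of no earlier count of the components that survive in local maxima of $(\star)$.

Section 2 states the results, Section 3 compares them with label costs, and Section 4 discusses their limits. The theorems are proved in the appendices.

## 2 Guarantees for Local Maxima of $(\star)$

### 2.1 Stable Mixtures

The data are i.i.d. from $p=p_{G^*}$, where $G^*=\sum_{j=1}^{K_0}\omega_j^*\delta_{\mu_j^*}$ has distinct means and positive weights. Both $d$ and $G^*$ are fixed as $n\to\infty$. The parameter $\beta$ may depend on $n$, and throughout we assume

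$$0<\beta_0\le\beta\le n^{o(1)} \tag{1}$$

for a constant $\beta_0$. We write *whp* for "with probability tending to 1".

Call a $K$-component mixture *stable* if its weights are positive and it is a local maximum of $(\star)$ over weights and means. Define its *gain* by

$$L(G)=\sum_i\log\frac{p_G(x_i)}{p(x_i)}.$$

Call $G$ *overfitted* if it is stable, $K>K_0$ and $L(G)\ge0$. Let $N_n$ be the largest value of $K-K_0$ over all overfitted mixtures, or $0$ if there are none. The condition $L(G)\ge0$ sets aside maxima that fit the data badly.

### 2.2 Counting the Survivors

**Theorem 1** *Fix $\alpha<1$. Then, in probability,*

$$\frac{\log(1+N_n)}{\log\log n}\;\longrightarrow\;\frac{\max(0,\;d-3+\lceil\alpha\rceil)}{2}.$$

*If also $\alpha\le2-d$, then $N_n$ is bounded in probability.*

**Theorem 2** *Under (1), $N_n=0$ whp if and only if $\alpha\to-\infty$.*

**Theorem 3** *Assume (1) and $K_0=1$. Then whp every stable mixture with $K\ge2$ is overfitted. So Theorems 1 and 2 cover all local maxima of $(\star)$ in this case.*

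Appendices A and B prove the upper bounds, Appendix C the lower bounds, and Appendix D Theorem 3. Appendix C also shows that whp there is a stable $K_0$-component mixture near $G^*$, so the prior does not destroy the correct solution.

Some consequences are:

- for $d\ge3$, every fixed $0<\alpha<1$ admits $(\log n)^{d/2-1+o(1)}$ redundant models;
- the exponent changes only at integer $\alpha$, and reaches zero at $\alpha=3-d$ when $d\ge3$;
- the choice $\beta=d/2$ of [5] admits a diverging number of redundant models when $d\ge5$;
- no fixed $\alpha$ removes all redundant models whp.

The third point concerns the deletion rule alone. The full method of [5] also forces further deletions and compares message lengths.

**Where the exponent comes from.** The following is intuition only. Take $p=\varphi_0$. A redundant model at a moderately large $\mu$ fits noise best with weight of order $e^{-|\mu|^2/2}/\sqrt n$. The term $-\beta\log\omega$ therefore pushes it outward with force $\beta|\mu|$, which noise can balance only for bounded $\mu$.

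Other redundant models slide to the edge of the data, at radius $R=\sqrt{2\log n}$. There a model needs $m=\lfloor\beta\rfloor+1$ outliers of its own. The edge has about $R^{d-1}$ unit patches, and each contains $m$ outliers with probability about $R^{-m}$. This suggests $R^{d-1-m}$ survivors, and $d-1-m=d-3+\lceil\alpha\rceil$.

## 3 Relationship to Label Costs

A label cost charges the same amount wherever a model sits, and a single outlier can pay it.

To see this, let $K_0=1$ and $d\ge3$, and consider the hard-assignment energy [4, eq. (30)],

$$-\sum_i\log\big(\omega_{f_i}\varphi_{\mu_{f_i}}(x_i)\big)+hK.$$

Start from the best one-model solution and give the point farthest from the sample mean $\bar x$ its own model. The weight terms rise by at most $\log n+1$. The squared-error terms fall by at least

$$\max_i\tfrac12|x_i-\bar x|^2=\log n+(\tfrac d2-1)\log\log n+O_P(1),$$

by the standard estimate for maxima of gamma variables.

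So if $h\le(\frac d2-1-\varepsilon)\log\log n$, then whp the optimum has a redundant model. The same follows for the penalized mixture likelihood, which dominates the hard-assignment likelihood and equals it for $K=1$.

Theorems 2 and 3 give a different answer for the prior. Any divergent $\beta$ satisfying (1) whp removes every redundant model from every local maximum. Thus $h$ and $1-\alpha$ are not equivalent up to a constant factor.

## 4 Discussion

The results describe which local maxima exist. They do not say which one a particular run of EM reaches, or how quickly. They are asymptotic in $n$ for fixed $d$.

Known covariance is a real restriction, since free covariances allow models to collapse onto a few points. For $K_0\ge2$ we make no claim about maxima that are less likely than the truth. For $d\ge2$ and $2-d<\alpha\le3-d$ with $\alpha<1$, we prove $N_n\le(\log n)^{o(1)}$ but do not decide whether $N_n$ is bounded in probability.

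## A - Bounds on the Likelihood

**Conventions.** Put $R=\sqrt{2\log n}$, $\langle u\rangle=(1+|u|^2)^{1/2}$, and

$$Pf=\int fp,\qquad Z(f)=\sum_if(x_i)-nPf,\qquad \Psi(t)=t-\log(1+t).$$

The norm $\|\cdot\|$ is that of $L^2(P)$. Constants $C,c>0$ may depend on $d$, $G^*$, $\beta_0$ and any fixed exponents.

All statements hold whp, simultaneously for all mixtures concerned. In particular we assume $\max_i|x_i|\le2R$, and we use the law of large numbers for fixed functions such as $e^{C|x|}$. We write $X\preceq Y$ for $X\le n^{o(1)}Y$.

The symbol $\Xi\ge1$ denotes a random variable that is bounded in probability and does not depend on the mixture. It may be enlarged from line to line.

Let $\rho_*=1+\max_j|\mu_j^*|$. Then $\nabla\log p(x)=M(x)-x$ with $|M|\le\rho_*$. The process $\zeta(\mu)=Z(\varphi_\mu/p)$ has $C^3$ norm at most $\Xi\sqrt n$ on any fixed ball. This follows from Sobolev embedding, since each derivative has variance $O(n)$.

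For fixed real $\gamma$, let $O_\gamma=\{x:np(x)\le R^\gamma\}$. Each ray from the origin enters $O_\gamma$ at radius $R+O(1)$. Beyond that point $|x|^{d-1}p(x)$ decays at exponential rate at least $R/2$. Integrating in polar coordinates gives

$$nP(O_\gamma)\le CR^{d-2+\gamma},\qquad nP(O_\gamma\cap U)\le CR^{d\gamma-1}. \tag{2}$$

In the second bound $0<\gamma<1$, and $U$ is any ball of radius $R^\gamma$.

**Optimality conditions.** For a stable mixture, let $r_{il}=\omega_l\varphi_{\mu_l}(x_i)/p_G(x_i)$ and $w_l=(n-K\beta)\omega_l$. The first-order conditions are

$$\sum_ir_{il}=w_l+\beta,\qquad\sum_ir_{il}(x_i-\mu_l)=0. \tag{3}$$

In particular $|\mu_l|\le2R$.

**Lemma 1** *Every stable mixture has $K\le C(\log n)^d$. Hence $K\beta\preceq1$ and $w_l>0$.*

*Proof.* The second-order condition in the weights is

$$\sum_i\Big(\sum_lr_{il}u_l\Big)^2\ge\beta|u|^2\quad\text{whenever }\sum_l\omega_lu_l=0.$$

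Let $k=\lceil30R^2\rceil$. For $|t|\le4R^2$, the Taylor polynomial of $e^t$ of degree $k-1$ has relative error at most $e^{8R^2}(4eR^2/k)^k\le1/n$.

If $K>k^d+1$, some admissible $u\ne0$ makes the measure $\sum_lu_l\omega_le^{-|\mu_l|^2/2}\delta_{\mu_l}$ annihilate all polynomials of degree below $k$. Expanding $e^{\mu_l\cdot x_i}$ then gives $|\sum_lr_{il}u_l|\le|u|/n$ for every $i$, a contradiction. ■

Let $W=W(G)$ be the supremum of $|\int f\,d(G-G^*)|$ over all $f$ whose derivatives of orders $0,1,2$ are bounded by 1. The next lemma is a version of the local comparison inequalities in [3, 7].

**Lemma 2** *There are constants $\rho_1,c_1>0$ such that, for every mixture $G$:*

*(a) $\int\min\big(1,\min_j|\mu-\mu_j^*|^2\big)\,dG\le CW$.*

*(b) For $\rho\ge\rho_*$, $\big|\int_{|\mu|\le\rho}f\,d(G-G^*)\big|\le CW\|f\|_{C^2(|\mu|\le\rho)}$.*

*(c) With $g=p_G/p-1$, $\sum_{|x_i|\le\rho_1}\Psi(g(x_i))\ge c_1nW^2$.*

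*Proof.* For (a), test against $f_0(\mu)=\prod_j\big(1-e^{-|\mu-\mu_j^*|^2/(4K_0)}\big)$, which is comparable to the integrand. For (b), split $f$ with a smooth cutoff equal to 1 near the true means, and apply (a) to the outer part.

For (c), note that $f_0$ is a linear combination of a constant and Gaussian bumps of variance at least 2. So $f_0(\mu)=\int\tau\varphi_\mu$ for a bounded function $\tau$. Trigonometric polynomials also have this form.

Any test function in the definition of $W$ can be matched, in value and gradient at each $\mu_j^*$, by a bounded combination of finitely many fixed trigonometric polynomials. The difference is at most $Cf_0$ in absolute value. Hence $W\le C\int|p_G-p|=2CPg_-$.

Part (b) with $\rho=\rho_*$ gives $g_-\le CWe^{C|x|}$. So the contribution to $Pg_-$ from outside a large fixed ball can be absorbed into the left side. Therefore $|g|\ge cW$ somewhere in that ball.

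By the definition of $W$, the function $g$ is $CW$-Lipschitz on bounded sets. Thus $|g|\ge cW/2$ on a ball of fixed radius, and every such ball in a fixed bounded region contains at least $cn$ data points. Finally, $\Psi(g)\ge c\min(g^2,1)$ and $W\le2$. ■

**One extra model.** For $w>0$ and $\mu\in\mathbb R^d$ define

$$a=\frac{w\varphi_\mu}{np},\qquad r=\frac a{1+a},\qquad \nu(dx)=wr\varphi_\mu\,dx=n\,a\,r\,p\,dx .$$

Let $s^2$ be the mass of $\nu$ and $y$ its barycentre. Put $\kappa=s^{-2}\int(1-r)\,d\nu$.

The function $\log a$ is jointly concave in $(x,\log w)$, with $\nabla_x\log a=\mu-M(x)$. So $\log r$ is jointly concave too. We use two classical facts.

- For a standard Gaussian multiplied by a log-concave function, centred absolute moments of linear functionals, of any order at least 1, are at most their Gaussian values [2, Theorem 5.1]. Thus $\int\langle x-y\rangle^k\,d\nu\le C_ks^2$.
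- Marginals of log-concave functions are log-concave [14]. Since $\kappa=\partial\log(\int r\varphi_\mu)/\partial\log w$, it follows that $\kappa$ is non-increasing in $w$.

The identity $\int\nabla(r\varphi_\mu)=0$ gives $|y-\mu-\kappa\mu|\le\rho_*\kappa$. Hence for $|\mu|\ge2\rho_*$,

$$\tfrac12\kappa|\mu|\le|y-\mu|\le2\kappa|\mu|,\qquad|y|\ge|\mu|. \tag{4}$$

**Lemma 3** *Fix $\varepsilon>0$ and $J\ge0$. For all $(w,\mu)$, and for $f$ equal to any of $\log(1+a)$, $\min(a,1)$, $r$ and $r\cdot(x-y)$,*

$$|Z(f)|\le\Xi\langle\mu\rangle^\varepsilon(1+s)^{3/2},\qquad\sum_ir(x_i)^2\langle x_i-y\rangle^J\le\Xi\langle\mu\rangle^\varepsilon(1+s)^2.$$

*Proof.* As $w$ grows, $s$ increases from $0$ to $\infty$. So we may use $\theta=(\mu,\log s)\in\mathbb R^{d+1}$ as coordinates.

Differentiate $s^2=nP[a^2/(1+a)]$. This gives $\partial\log a/\partial\log s\in[1,2]$ and $\nabla_\mu\log a=x-y'$, where $y'$ is the barycentre of $(2-r)\nu$. The moment bound gives $|y'-y|\le C$. Consequently $|\nabla_\theta\log a|\le C\langle x-y\rangle$ and $|\nabla_\theta y|\le C$.

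Each listed $f$, and also $f=r^2\langle x-y\rangle^J$, therefore satisfies

$$|f|+|\nabla_\theta f|\le C\log(1+a)\,\langle x-y\rangle^{J+2}.$$

For $k\ge2$ we have $\log^k(1+a)\le C_k\,ar$, so $nP(|f|^k+|\nabla_\theta f|^k)\le C_ks^2$. Rosenthal's inequality [15] states that $\mathbb E|Z(f)|^k\le C_k[(nP|f|^2)^{k/2}+nP|f|^k]$. It bounds the $k$-th moments of $Z(f)$ and $\nabla_\theta Z(f)$ by $C_k(s^k+s^2)$.

For $k>d+1$, Morrey's inequality on a unit cube reads $\sup|F|^k\le C\int(|F|^k+|\nabla F|^k)$. So on each unit cube of $\theta$ we have $\mathbb E\sup|Z(f)|^k\le C_k(s^k+s^2)$.

Divide by $\langle\mu\rangle^{\varepsilon k}(1+s)^{3k/2}$ and sum over cubes. For large $k$ the sum converges, uniformly in $n$. This proves the first claim. The second follows because $nP[r^2\langle x-y\rangle^J]\le Cs^2$. ■

For a constant $\rho_0\ge\rho_*$ chosen in the next proof, write $p_G/p=1+b+A$, where

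$$A=\int_{|\mu|>\rho_0}\frac{\varphi_\mu}p\,dG.$$

**Lemma 4** *For every $\rho\ge\rho_0$ and every mixture whose means have norm at most $\rho$,*

$$L(G)+cnW^2+c\sum_i\min(A(x_i),1)^2\le\Xi\rho^{3d+1}.$$

*Proof.* Since $P(b+A)=0$, we have $L=Z(b)+Z(A)-\sum_i\Psi(b+A)$, with summands evaluated at $x_i$. Lemma 2(b) applied to $\zeta$ gives $|Z(b)|\le\Xi\sqrt nW$. Also $b_-\le CWe^{C|x|}$, with $C$ independent of $\rho_0$.

Convexity of $\Psi$, and its monotonicity on $[0,\infty)$, give $2\Psi(A/2)\le\Psi(b+A)+b_-^2$. Choose $\rho_2\ge\rho_1$ so that $\sum_{|x_i|>\rho_2}b_-^2\le c_1nW^2/4$. By Lemma 2(a), a large $\rho_0$ makes $2\Psi(A/2)\le c_1W^2/4$ on $|x|\le\rho_2$. Combining these with Lemma 2(c),

$$\sum_i\Psi(b+A)\ge2\sum_i\Psi(A/2)+c_1nW^2/2.$$

Let $\Gamma(f)=\sum_i\log(1+f(x_i))-nPf$. Since $4\log(1+A/4)-2\log(1+A/2)\ge c\min(A,1)^2$, we obtain

$$L\le\Xi\sqrt nW-\tfrac12c_1nW^2-c\sum_i\min(A,1)^2+4\Gamma(A/4). \tag{5}$$

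For a single model, $\Psi(a)\ge ar/2$ gives $\Gamma(a)\le Z(\log(1+a))-s^2/2$. By Lemma 3 with $\varepsilon=1/4$, this is at most $\Xi\rho$ whenever $|\mu|\le\rho$.

Cut the ball of radius $\rho$ into $C\rho^{3d}$ cells of diameter at most $\rho^{-2}/4$. The part of $A/4$ from one cell is a convex combination $f=\sum_lt_lf_l$, where $f_l=v\varphi_{\mu_l}/p$ and $v=Pf$.

For $|x|\le\rho^2$ we have $f_l\le2f$, so concavity gives $\log(1+f)\le2\sum_lt_l\log(1+f_l/2)$. For $|x|>\rho^2$ the same inequality holds with an extra term $\max_lf_l^2\le v^2e^{C|x|^{3/2}}$. Hence

$$\Gamma(f)\le\Xi\rho+v^2\sum_{|x_i|>\rho_0^2}e^{C|x_i|^{3/2}}.$$

The functional $\Gamma$ is subadditive on non-negative functions, and the values $v^2$ sum to at most $CW^2$. So for large $\rho_0$ we have $4\Gamma(A/4)\le\Xi\rho^{3d+1}+c_1nW^2/4$. Substitute this into (5) and complete the square in $W$. ■

## B - Upper Bounds

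We first show that each redundant model must raise the log-likelihood by about $\beta$ or more.

**Lemma 5** *Let $G$ be stable with $W\preceq n^{-1/2}$. Let $S$ be a possibly empty set of components with $|\mu_l|>\rho_0$ and $w_S=\sum_{l\in S}w_l\preceq1$. Let $G_S$ be obtained by deleting $S$ and renormalizing. Then*

$$L(G_S)\ge\beta(K-K_0-|S|)-o(1).$$

*Proof.* Put $q=(1-K\beta/n)p_G$ and $\psi(\mu)=\sum_i\varphi_\mu(x_i)/q(x_i)-n$. Conditions (3) become

$$\psi(\mu_l)=n\beta/w_l,\qquad\nabla\psi(\mu_l)=0. \tag{6}$$

On the data, $q/p\ge(1-K\beta/n)(1+b)\ge1-n^{-1/2+o(1)}$. By Lemma 4, $\sum_i(1-p/q)\le L(G)\preceq1$. Together these give $\sum_i|1-p/q|\preceq\sqrt n$. Since $\psi=\zeta-\sum_i(\varphi_\mu/p)(1-p/q)$, the $C^3$ norm of $\psi$ on $|\mu|\le\rho_*$ is $\preceq\sqrt n$.

*Only one heavy model lies near each true mean.* Fix small disjoint balls $U_j$ around the true means. Suppose components $l,l'$ lie in the same ball, with $\omega_l\le\omega_{l'}$ and $\delta=|\mu_l-\mu_{l'}|$. For suitable $\Omega,z,\xi$, the path

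$$\omega_l=\frac\Omega{1+e^{2t}},\quad\omega_{l'}=\frac{\Omega e^{2t}}{1+e^{2t}},\quad\mu_l=z+e^t\xi,\quad\mu_{l'}=z-e^{-t}\xi$$

passes through $G$ at some $t\ge0$. It preserves all moments of order at most 2.

For smooth $f$, subtract the quadratic Taylor polynomial at $z$. This shows that the first two $t$-derivatives of $\omega_lf(\mu_l)+\omega_{l'}f(\mu_{l'})$ are at most $C\omega_l\delta^3\|f\|_{C^3(U_j)}$ in absolute value. Apply this to $\psi$ and to $\mu\mapsto\varphi_\mu(x_i)/p_G(x_i)$ to get

$$|L'|+|L''|\preceq\sqrt n\,\omega_l\delta^3+n\,\omega_l^2\delta^6.$$

Along the path the prior term is $2\beta\log\cosh t$ plus a constant. Its first two derivatives sum to at least $2\beta$. At a local maximum the first two derivatives of $(\star)$ have non-positive sum, so $1\preceq\sqrt n\,\omega_l\delta^3$. But Lemma 2(a) gives $\omega_l\delta^2\le CW\preceq n^{-1/2}$. Hence $1\preceq\delta$ and $\omega_l\preceq n^{-1/2}$.

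Each $U_j$ contains a component, since $W\to0$. Index the heaviest by $j$. By the above and Lemmas 1 and 2(a), all other components have total weight $\preceq n^{-1/2}$. Testing $W$ with functions that are constant or linear on each ball now gives

$$|\omega_j-\omega_j^*|+|\mu_j-\mu_j^*|\preceq n^{-1/2}.$$

*The gain.* By (6) and Taylor's theorem, $\psi(\mu_j^*)=\beta/\omega_j^*+o(1)$. Therefore

$$\sum_i(p/q-1)=\sum_j\omega_j^*\psi(\mu_j^*)=K_0\beta+o(1).$$

Let $q_S$ be $q$ with the components in $S$ deleted. On the data we still have $p/q_S\le1+n^{-1/2+o(1)}$, and $p/q_S-p/q=(p/q_S)\sum_{l\in S}r_{il}$. So by (3),

$$\sum_i\log(q_S/p)\ge\sum_i(1-p/q_S)\ge-K_0\beta-w_S-\beta|S|-o(1).$$

The mass of $q_S$ is $1-(K\beta+w_S)/n$, so normalizing adds at least $K\beta+w_S$. ■

The next lemma makes the outward force of Section 2.2 rigorous.

**Lemma 6** *Fix $0<\gamma\le\frac12$ and $B\ge1$. There is a $\Xi$ with the following property. Let $G$ be overfitted, with all means of norm at most $\rho$, and suppose $|\mu_l|\ge\max(\Xi,\rho^{1/B})$. Then $w_l\preceq1$. Moreover, component $l$ receives total responsibility strictly greater than $\beta$ from a set of data points in $O_\gamma$ of diameter at most $R^\gamma$.*

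*Proof.* Write $\mu=\mu_l$, $w=w_l$ and $t=|\mu|\le2R$. Use the notation $a,r,s,y,\kappa$ of Appendix A. Put $\eta=\gamma/(d+3)$ and $\varepsilon=\eta/10$. We take the threshold $\Xi$ so large that $t^\varepsilon$ dominates all constants and all earlier variables $\Xi$.

*Step 1: the effect of the other models.* Let $b'=(1-K\beta/n)(1+b)-1$. By Lemma 2(b),

$$|b'|\le C(W+n^{-1/2})e^{C|x|}.$$

Since $L\ge0$, Lemma 4 gives a constant $B'=B'(B,d)$ with

$$nW^2+\sum_i\big(\min(A,1)^2+b'^2\big)\le t^{B'}.$$

In particular $|b'|\preceq n^{-1/2}$ on the data.

We have $r_{il}=a/(1+a+E)$ at $x_i$, where $b'\le E\le b'+A$. So $\Delta_i=r(x_i)-r_{il}$ satisfies

$$|\Delta_i|\le2r\,(\min(A,1)+|b'|),\qquad(\Delta_i)_-\le2r|b'|.$$

Cauchy–Schwarz and Lemma 3, with $J$ large in terms of $B'$ and $\varepsilon$, give

$$\sum_{|x_i-y|>t^\varepsilon}|\Delta_i|\langle x_i-y\rangle\le(1+s)/t. \tag{7}$$

The remaining points have $|x_i|\ge t/2$ by (4). Over these points $\sum b'^2\le Ct^{B'}e^{-t/2}$. A second use of Cauchy–Schwarz, together with (7), gives $\sum_i(\Delta_i)_-\le2(1+s)/t$.

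*Step 2: $\kappa$ is small.* Since $a-r=ar$, we have $nPr=w-s^2$ and $nP[r\cdot(x-y)]=w(\mu-y)$. Conditions (3) therefore read

$$\beta+s^2+\sum_i\Delta_i=Z(r),\qquad\beta(\mu-y)=Z\big(r\cdot(x-y)\big)-\sum_i\Delta_i(x_i-y).$$

The first equation and Lemma 3 give $s^2+\sum_i|\Delta_i|\le Ct^{2\varepsilon}(1+s)^{3/2}$. So $1+s\le Ct^{4\varepsilon}$ and $\sum_i|\Delta_i|\le Ct^{8\varepsilon}$.

The second equation and (7) then give $\beta|y-\mu|\le Ct^{9\varepsilon}$. By (4), we conclude that $s\le t^\eta$ and $\kappa\le2t^{\eta-1}$.

*Step 3: a heavier copy of the model.* Keep $\mu$ fixed and raise $w$ to the value $\tilde w$ for which $\tilde s=t^\eta$. Tildes denote the resulting quantities. By monotonicity $\tilde\kappa\le2t^{\eta-1}$, so $|\tilde y-\mu|\le4t^\eta$. Markov's inequality gives

$$\tilde\nu\{\tilde a\ge2\}\ge\tfrac23\tilde s^2. \tag{8}$$

Suppose $\tilde a(x)\ge1$ and $|x-\mu|\le5t^\eta$. Consider the ball of radius $t^{-\eta}$ centred at $x+2t^{-\eta}\mu/t$. On this ball $\tilde a\ge1$, because $\nabla\log\tilde a=\mu+O(1)$. Also $\varphi_\mu\ge c\varphi_\mu(x)$ there. The ball has $\tilde\nu$-mass at most $\tilde s^2$, so

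$$np(x)\le\tilde w\varphi_\mu(x)\le Ct^{(d+2)\eta}. \tag{9}$$

By (8) and the concentration of $\tilde\nu$ about $\tilde y$, such a point $x$ exists. Hence $w\le\tilde w\le\exp(Ct^{2\eta})\preceq1$.

*Step 4: the outliers.* Let $I=\{i:\tilde a(x_i)>1\}$. Lemma 3 with $J\ge4$ places these points within $t^\eta$ of $\tilde y$. So they form a set of diameter at most $R^\gamma$, and by (9) they lie in $O_\gamma$.

By (8), $nP\min(\tilde a,1)\le\tilde w-\tilde s^2/3$. Lemma 3 then gives $\sum_i\min(\tilde a(x_i),1)\le\tilde w-\tilde s^2/4$. Since $r_{il}\le a/(1+b')$ at $x_i$,

$$\sum_{i\notin I}r_{il}\le\frac w{\tilde w}\big(1+n^{-1/2+o(1)}\big)\Big(\tilde w-\frac{\tilde s^2}4\Big)<w.$$

The last step uses $\tilde w\preceq1$ and $\tilde s\ge1$. By (3), $\sum_{i\in I}r_{il}>\beta$. ■

Call $m$ distinct data points an *$m$-cluster* if they lie in $O_\gamma$ and have diameter at most $R^\gamma$. By (2),

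$$\mathbb E\,\#\{m\text{-clusters}\}\le CR^{\,d-1-m+md\gamma}. \tag{10}$$

**Proof of sufficiency in Theorem 2 and boundedness in Theorem 1.** Suppose $\beta\ge d-1$. For small $\gamma$, (10) shows that whp there is no $d$-cluster.

Apply Lemma 6 with $B=1$ to the outermost component of an overfitted mixture. Responsibility greater than $d-1$ requires at least $d$ points, so all means must have norm below $\Xi$. Lemma 4 now gives $L(G)\le\Xi$ and $W\preceq n^{-1/2}$. Lemma 5 with $S=\emptyset$ then gives $\beta N_n\le\Xi$. Both claims follow. ■

**Proof of the upper bound in Theorem 1.** Let $m=\lfloor\beta\rfloor+1$ and let $G$ be overfitted. Lemma 4 with $\rho=2R$ gives $W\preceq n^{-1/2}$. Let $S$ contain the components with $|\mu_l|\ge(2R)^{1/B}$.

By Lemma 6, each component in $S$ draws responsibility greater than $\beta$ from points that belong to $m$-clusters. Each point has total responsibility 1. So by (10), whp

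$$|S|\le R^{\,d-1-m+(md+1)\gamma}.$$

Lemmas 1 and 6 give $w_S\preceq1$. Applying Lemmas 5 and 4 to $G_S$,

$$\beta(K-K_0-|S|)\le\Xi\,(2R)^{(3d+1)/B}.$$

Take $\gamma$ arbitrarily small and $B$ arbitrarily large. ■

## C - Constructing Redundant Solutions

For unconstrained weights $w_l>0$, define

$$\Phi=\sum_i\log\frac{\sum_lw_l\varphi_{\mu_l}(x_i)}{np(x_i)}-\sum_lw_l-\beta\sum_l\log w_l.$$

Write $w=\lambda\omega$ with $\sum_l\omega_l=1$. Up to a constant, $\Phi$ equals $(\star)$ plus $(n-K\beta)\log\lambda-\lambda$. So every local maximum of $\Phi$ gives a stable mixture.

**The true models.** Let $\Phi_0$ be $\Phi$ for $K_0$ components, with parameters $\vartheta=(w_j/n-\omega_j^*,\ \mu_j-\mu_j^*)_j$ in the ball $|\vartheta|\le\log n/\sqrt n$. On this ball $W+|\lambda/n-1|\ge c|\vartheta|$, and the prior terms vary by $o(1)$. Lemma 4 gives

$$\Phi_0(\vartheta)\le\Phi_0(0)+\Xi-cn|\vartheta|^2. \tag{11}$$

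So whp $\Phi_0$ is smaller on the boundary than at $0$ by at least 1. In particular, a stable $K_0$-component mixture exists near $G^*$.

**Proof of the lower bound in Theorem 1.** Let $m=\lfloor\beta\rfloor+1$. There is nothing to prove unless $m\le d-2$. Fix a small $\gamma>0$.

*Occupied sites.* On the surface $np=R^{-\gamma}$, choose $\Theta(R^{(1-\gamma)(d-1)})$ sites $z$ at mutual distance at least $R^\gamma$. For each site put $e=z/|z|$ and

$$C_z=\{z+u:\ |u|\le1,\ |u\cdot e|\le1/R\}.$$

Then $np\asymp R^{-\gamma}$ on $C_z$, and $nP(C_z)\asymp R^{-1-\gamma}$.

Call $z$ *occupied* if $C_z$ contains exactly $m$ data points. This has probability $\asymp R^{-m(1+\gamma)}$. By the multinomial formula, the probability for two sites is $1+o(1)$ times the product. So by Chebyshev's inequality, whp at least $R^{d-1-m-2d\gamma}$ sites are occupied.

*One site.* Let $a_z=w\varphi_{z+u}/(np)$ and

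$$H_z(w,u)=\sum_i\log(1+a_z(x_i))-w-\beta\log w.$$

Condition on $z$ being occupied. Let $z+\bar u$ be the mean of its $m$ points, and let $Q$ be the standard normal distribution function. We claim that, uniformly on compact sets of $(\log w,u)$,

$$H_z=\text{const}+(m-\beta)\log w-\tfrac m2|u-\bar u|^2-wQ(u\cdot e)+o_P(1). \tag{12}$$

There are three kinds of data points.

- The $m$ points in $C_z$ have $a_z\ge cR^\gamma$, so each contributes $\log a_z+o(1)$.
- By (2), whp no other point of $O_\gamma$ lies within $R^\gamma$ of $z$. More distant points contribute at most $e^{-cR^{2\gamma}}$ in expectation, uniformly in the parameters.
- Outside $O_\gamma$ we have $a_z\le CR^{-\gamma}$. The sum of $a_z$ over these points has variance $O(R^{-\gamma})$ and mean $w(1-Q(u\cdot e))+o(1)$.

The mean in the last item follows from $\log np(z+x)=-\gamma\log R-|z|\,e\cdot x+O(|x|+|x|^2)$. That sum has a Lipschitz constant of bounded expectation, so its convergence is uniform on compact sets. This proves (12).

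Maximize the deterministic part of (12) over $w$, and use $-\log Q(t)\le t^2/2+\log(1+|t|)+C$. The result is at most $C+C|u|-\beta|u|^2/2$. For bounded $u$, that part also tends to $-\infty$ as $\log w\to\pm\infty$, because $m>\beta$.

So there is a fixed compact box on whose boundary the deterministic part is at least 1 below its value at $(w,u)=(1,0)$. Call an occupied site *good* if the error in (12) is at most $1/4$ on this box. By Markov's inequality, whp at least half the occupied sites are good.

*All sites together.* Use the $K_0$ models above and one more model at each good site, with parameters in its box. Write the sum of the first $K_0$ terms $w_j\varphi_{\mu_j}/(np)$ as $1+b$, so that $|b|\preceq n^{-1/2}$ on the data. Then

$$\Big|\log\Big(1+b+\sum_za_z\Big)-\log(1+b)-\sum_z\log(1+a_z)\Big|\le C|b|\sum_za_z+\sum_{z\ne z'}a_za_{z'}.$$

Markov's inequality gives $\sum_i\sum_z\sup a_z(x_i)\le R^d$ whp, where the supremum is over the box. By (2), whp $np(x_i)\ge R^{-d}$ for all $i$. Hence $\min(a_z,a_{z'})\le e^{-cR^{2\gamma}}$ on the data. It follows that

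$$\Phi=\Phi_0+\sum_{z\text{ good}}H_z+o(1)$$

uniformly on the product of the ball and the boxes.

Take a maximizer of $\Phi$ on this product. No block of parameters lies on its boundary, since resetting that block to $\vartheta=0$ or $(w,u)=(1,0)$ would increase $\Phi$. So the maximizer is stable. It has $W\preceq n^{-1/2}$, so Lemma 5 shows that it is overfitted. Since $\gamma$ is arbitrarily small, the bound follows. ■

**Proof of necessity in Theorem 2.** Pass to a subsequence on which $\beta$ is bounded. Fix a point $z$ that is not a true mean, and put $g_1=\varphi_z/p-1$. For a large constant $T$, first draw the data from the density $p_n=p\,(1+Tg_1/\sqrt n)$.

Consider $K_0+1$ models with parameters

$$w_0=Tt\sqrt n,\quad\mu_0=\mu,\quad w_j=n\omega_j^*+Tu_j\sqrt n,\quad\mu_j=\mu_j^*+T\xi_j/\sqrt n,$$

and let

$$g=\Big(t\varphi_\mu+\sum_j\big(u_j\varphi_{\mu_j^*}+\omega_j^*\,\xi_j\cdot\nabla_\mu\varphi_{\mu_j^*}\big)\Big)\Big/p.$$

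Then $g=g_1$ at $(t,\mu,u,\xi)=(1,z,-\omega^*,0)$. Restrict the parameters to a small closed ball around this point. Gaussians with distinct means and their first derivatives are linearly independent, so $\|g-g_1\|\ge c$ on the boundary.

We have $\sum_lw_l\varphi_{\mu_l}/(np)=1+Tg/\sqrt n+k_n$, where $Pk_n=0$ and $|k_n|\le CT^2e^{C|x|}/n$. Expanding the logarithm gives, uniformly on the ball,

$$\Phi=\text{const}-\tfrac12T^2\|g-g_1\|^2+TX_n(g)-\beta\log t+o_P(1).$$

Here $X_n(g)=n^{-1/2}\sum_i\big(g(x_i)-\int gp_n\big)$. By Sobolev embedding, $\limsup_n\mathbb E\sup|X_n|\le C$ with $C$ independent of $T$.

So for large $T$, the event $\mathcal E$ that $\Phi$ has an interior maximum has probability at least $1/2$ under $p_n$. The likelihood ratio of the two sample laws has second moment at most $e^{T^2\|g_1\|^2}$. By Cauchy–Schwarz, $\mathcal E$ has probability at least $\frac14e^{-T^2\|g_1\|^2}$ under $p$.

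The resulting stable mixture has $W=O(n^{-1/2})$. By Lemma 5 it is overfitted, outside an event of vanishing probability. So $\Pr(N_n\ge1)$ stays bounded away from zero along the subsequence. ■

## D - A Single True Gaussian

**Proof of Theorem 3.** Translate so that $p=\varphi_0$. By Lemma 5, it suffices to show that every stable mixture has $W\preceq n^{-1/2}$. We use a Stein identity that Xu, Fazel & Du [17] applied to population gradient EM.

Let $r_l=\omega_l\varphi_{\mu_l}/p_G$, and define

$$v=\sum_lr_l\mu_l,\qquad V=\operatorname{div}v=\sum_lr_l|\mu_l-v|^2,\qquad F=\sum_lr_l\,\mu_l\cdot(\mu_l-x)=V+|v|^2-v\cdot x.$$

By (3), $\sum_iF(x_i)=0$. Gaussian integration by parts gives $PF=\|v\|^2$.

We have $|v|\le2R$ and $\nabla V=\sum_lr_l|\mu_l-v|^2(\mu_l-v)$, so $|\nabla V|\le4RV$. A second integration by parts gives

$$\|V\|^2=P[v\cdot(xV-\nabla V)]\le\|V\|\,\big\|(|x|+4R)\,v\big\|.$$

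Hence $\|F\|+\|v\cdot x\|\preceq\|v\|+1/n$.

On $|x|\le2R$, the functions $F$ and $v\cdot x$ are bounded by $CR^2$. They are $n^C$-Lipschitz in the weights and means, of which there are $O((\log n)^d)$ by Lemma 1. The region $|x|>2R$ has probability $n^{-4+o(1)}$ and contributes negligibly. Bernstein's inequality on a net of size $\exp(C(\log n)^{d+1})$ therefore gives $|Z(f)|\preceq\sqrt n\|f\|+1$ for both functions, uniformly over these mixtures.

It follows that $n\|v\|^2=-Z(F)\preceq\sqrt n\|v\|+1$, so $\|v\|\preceq n^{-1/2}$. By (3),

$$\sum_l(w_l+\beta)|\mu_l|^2=\sum_iv(x_i)\cdot x_i\preceq\sqrt n,\qquad\Big|\sum_l(w_l+\beta)\mu_l\Big|=\Big|\sum_ix_i\Big|\preceq\sqrt n.$$

So the mean and second moment of $G$ are $\preceq n^{-1/2}$ in size. Taylor's theorem gives $W\preceq n^{-1/2}$. ■
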